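# Separate Query Complexities for Monotone Near-Zero-Sum Games: Arbitrary Norms and Weakly Convex Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player games with costs $g\pm h$, counting gradient queries to the coupling $g$ and to the zero-sum part $h$ separately. Let $g$ be $\delta$-smooth and let $h$ be $L$-smooth and convex–concave, with $\delta\le L$. Let $\mu,\nu\le L$ be the players' strong monotonicity moduli, and put $m=\min\{\mu,\nu\}$.

For jointly convex $g$ and strongly convex–strongly concave $h$, we find the equilibrium with $O((1+\sqrt{\delta/m})\log\frac1\varepsilon)$ coupling queries and $O(\frac{L}{\sqrt{\mu\nu}}\log\frac1\varepsilon)$ zero-sum queries. This improves both counts of Luo, Stich and Chatterjee. It holds in arbitrary norms when the strong convexity comes from known regularizers.

For Euclidean strongly monotone games in which $g$ is only $\beta$-weakly convex, $O((1+\sqrt{\delta(m+\beta)}/m)\log\frac1\varepsilon)$ coupling queries suffice. When $\delta\ge m$ and either $\beta=0$ or $\mu=\nu$, we prove that this is optimal for deterministic algorithms in high dimension, however many zero-sum queries they are allowed.

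## 1. Optimization Problem

The players choose $x\in X$ and $y\in Y$, where $X,Y$ are finite-dimensional compact convex sets. Write $z=(x,y)\in Z=X\times Y$. Player 1 pays $g(z)+h(z)$ and Player 2 pays $g(z)-h(z)$. For smooth costs, the operator of the game is
$$\mathcal F=\nabla g+\mathcal H,\qquad \mathcal H=(\nabla_xh,-\nabla_yh).$$
Let $N_g$ and $N_h$ be the numbers of gradient queries to the two parts. Throughout, $\mu,\nu>0$ and $m=\min\{\mu,\nu\}$. The constants below are known to the algorithm.

**Setting A (convex coupling, arbitrary norms).** Each player has a norm, and gradients are measured in dual norms.

1. Known continuous functions $\omega_X,\omega_Y$ are 1-strongly convex on $X,Y$.
2. $g$ is jointly convex, and $\nabla g$ is $\delta$-Lipschitz for the norm $(\|x\|_X^2+\|y\|_Y^2)^{1/2}$.
3. $h=\phi+\mu\omega_X-\nu\omega_Y$, with $\phi$ convex–concave. A zero-sum query returns $\nabla\phi$. The map $\nabla_x\phi$ is $L_x$-Lipschitz in $x$, the map $\nabla_y\phi$ is $L_y$-Lipschitz in $y$, and each is $L_{xy}$-Lipschitz in the other variable.

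Put
$$\omega=\mu\omega_X+\nu\omega_Y,\qquad \Theta=\max_Z\omega-\min_Z\omega,\qquad \|z\|^2=\mu\|x\|_X^2+\nu\|y\|_Y^2.$$
Let $\kappa_g\le\delta/m$ be a Lipschitz constant of $\nabla g$ in this weighted norm. Define $\kappa_x=L_x/\mu$, $\kappa_y=L_y/\nu$, $\kappa_{xy}=L_{xy}/\sqrt{\mu\nu}$, and
$$K=1+\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+\sqrt{\kappa_{xy}}\,(\kappa_x\kappa_y)^{1/4}.$$
If $L_x,L_y,L_{xy},\mu,\nu\le L$, then $K\le5L/\sqrt{\mu\nu}$.

**Setting B (weakly convex coupling, Euclidean norms).** Here $0\le\beta\le\delta\le L$ and $\mu,\nu\le L$.

1. $\nabla g$ is $\delta$-Lipschitz, and $g+\frac\beta2\|\cdot\|_2^2$ is convex.
2. $h$ is convex–concave, and $\mathcal H$ is $L$-Lipschitz.
3. $\langle\mathcal F(z)-\mathcal F(z'),z-z'\rangle\ge\mu\|x-x'\|_2^2+\nu\|y-y'\|_2^2$.

We write $D$ for the Euclidean diameter of $Z$.

**Goal:** Compute a point whose squared distance to the Nash equilibrium $z^*$ is at most $\varepsilon$. In Setting A we also bound each player's gain from deviating.

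**Special cases:**

- The class of [LSC26] lies in Setting A, with Euclidean norms, $\omega(z)=\frac12\|z-z_0\|^2$ for a starting point $z_0\in Z$, and $L_x,L_y,L_{xy}\le L$.
- It also lies in Setting B, with $\beta=0$.

## 2. Prior Results

In Sections 2 and 3, "$\log$" abbreviates a logarithm of $1/\varepsilon$ with a problem-dependent scale.

**Zero-sum games:**

- The optimal Euclidean rate is $\frac L{\sqrt{\mu\nu}}\log$ [KG22, ZHZ22].
- With block constants, Podlipnova et al. [PDD+27] show that halving the distance costs order $K$ queries in unconstrained Euclidean problems. This sharpens [WL20] and supplies the matching lower bound. They also give optimal separate counts for additional terms $g_1(x)+g_2(y)$. Such separable terms leave the game strategically zero-sum.

**Non-zero-sum games:**

- Extragradient makes $O(\frac Lm\log)$ queries of each kind [Tse95].
- Iterative Coupling Linearization (ICL) [LSC26] requires convex $g$ and Euclidean norms. It has $N_g=O((1+\delta/m)\log)$ and
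$$N_h=O\Big(\Big(\frac L{\sqrt{\mu\nu}}+\frac Lm\min\Big\{1,\sqrt{\frac{\delta}{\mu+\nu}}\Big\}\Big)\log^2\Big).$$
- For convex $g$, restarting mirror-prox sliding [LO21] gives $N_g=O((1+\sqrt{\delta/m})\log)$, but with $N_h=O(\frac Lm\log)$.
- For nonconvex $g$ and no constraints, extragradient sliding [KBB+22] gives $N_g=O((1+\delta/m)\log)$. That paper obtains the square-root rate without convexity of $g$ when $\mathcal H$ is the gradient of a convex function.

**Question:**

> How many coupling queries does a monotone game need, and can that number be attained without making the zero-sum part more expensive?

Our answers, up to constants and one factor $\log$, are as follows.

| Result | Setting | $N_g$ | $N_h$ |
|---|---|---|---|
| Theorem 1 | A | $1+\sqrt{\delta/m}$ | $K$ |
| Theorem 2 | B | $1+\sqrt{\delta(m+\beta)}/m$ | $L/\sqrt{\mu\nu}+\sqrt{L\beta}/m$ |
| Theorem 3 (deterministic lower bound) | B, with $\beta=0$ or $\mu=\nu$ | $\sqrt{\delta(m+\beta)}/m$ | any finite budget |

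Theorem 1 carries the best known zero-sum rate over to nonseparable couplings and to all norms. Theorem 3 shows that nonconvexity of the coupling, which is free in minimization, has a polynomial price in games.

## 3. Motivating Applications

- **Matrix games with a fee** [LSC26].
  - The utilities are $\langle\mathbf Ax,y\rangle+\mathcal R$ and $\langle\mathbf Bx,y\rangle-\mathcal R$. Here $\|\mathbf A\|_2,\|\mathbf B\|_2\le L$, and $\mathcal R$ is $L$-smooth and $\mu$-strongly concave–$\nu$-strongly convex.
  - **Assume:** $\mathbf C=(\mathbf A+\mathbf B)/2$ has norm at most $\frac12\sqrt{\mu\nu}$.
  - Take $g=-\langle\mathbf Cx,y\rangle+\frac\mu4\|x\|_2^2+\frac\nu4\|y\|_2^2$, and remove the same curvature from $h$. This preserves $\mathcal F$, halves the moduli, and makes $g$ convex with $\kappa_g\le2$.
  - **New rates:** $N_g=O(\log)$ and $N_h=O(\frac L{\sqrt{\mu\nu}}\log)$, with no fee-dependent term.

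- **Semi-cooperation in mixed strategies.**
  - Let $X,Y$ be simplices in $\mathbb R^{d_x},\mathbb R^{d_y}$, with $\ell_1$ norms and entropy regularizers at temperatures $\mu,\nu\le L$.
  - **Assume:** $g$ is convex, $\phi$ is convex–concave, and their Hessian entries are bounded in absolute value by $\delta$ and $L$.
  - **New rates:** $N_g=O((1+\sqrt{\delta/m})\log)$ and $N_h=O(\frac L{\sqrt{\mu\nu}}\log)$. The dimension enters only through $\Theta=\mu\ln d_x+\nu\ln d_y$, inside the logarithm. Euclidean smoothness constants can be larger by a factor of the dimension.

## 4. Algorithm and Convergence Analysis

### 4.1 Convex coupling in arbitrary norms

**Potential function.** We use the potential of [LSC26]:
$$\Delta(z)=\max_{\tilde z\in Z}Q(z,\tilde z),\qquad Q(z,\tilde z)=g(z)-g(\tilde z)+\phi(x,\tilde y)-\phi(\tilde x,y)+\omega(z)-\omega(\tilde z).$$
An equilibrium $z^*$ exists by [Ros65].

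**Proposition 1.** *Neither player gains more than $\Delta(z)$ by deviating from $z$. Moreover, $Q(z,z^*)\ge\frac12\|z-z^*\|^2$.*

*Proof.* The two gains are $Q(z,(\tilde x,y))$ and $Q(z,(x,\tilde y))$. Adding the players' optimality conditions gives
$$\langle\nabla g(z^*)+(\nabla_x\phi,-\nabla_y\phi)(z^*),z-z^*\rangle+\omega(z)-\omega(z^*)\ge0.$$
By convexity of $g$ and convex–concavity of $\phi$, this implies $Q(z,z^*)\ge0$. So the 1-strongly convex function $Q(\cdot,z^*)$ attains its minimum, zero, at $z^*$. ∎

Define the mirror map $\pi$ and the divergence $V$ by
$$\pi(\xi)=\arg\max_{z\in Z}\{\langle\xi,z\rangle-\omega(z)\},\qquad V(\xi,\tilde z)=\omega(\tilde z)+\omega^*(\xi)-\langle\xi,\tilde z\rangle,$$
where $\omega^*(\xi)$ is the value of the maximum. As usual, $\pi$ is assumed computable. In the Euclidean case it is a projection. The function $V$ is convex in $\xi$, and $V(\xi,\tilde z)\ge\frac12\|\tilde z-\pi(\xi)\|^2$. Expanding the definitions gives
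$$\langle\xi,\pi(\xi)-\tilde z\rangle=\omega(\pi(\xi))-\omega(\tilde z)+V(\xi,\tilde z),\tag{1}$$
$$\langle\xi-\eta,\pi(\xi)-\tilde z\rangle=V(\eta,\pi(\xi))+V(\xi,\tilde z)-V(\eta,\tilde z).\tag{2}$$

**Technical insights.** ICL solves a zero-sum game after each coupling query. We instead run two modules side by side, one for $g$ and one for $\phi$. Both observe a piecewise constant path $\xi_s$, with $z_s=\pi(\xi_s)$, for $s\in[0,1)$. Each supplies a dual vector, called its *force*, and makes queries on its own time grid. Each has a guarantee valid for every path, so the two query counts do not interact.

The ingredients are Nesterov's acceleration [Nes04], the anchors of gradient sliding [Lan16, LO21], frozen opponents [WL20], and an extragradient correction [Nem04]. Our balancing of the players plays the role of the partial conjugate in [KG22, PDD+27].

Fix $\rho=1/6$. In the next three propositions, the path and the point $\tilde z\in Z$ are arbitrary.

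**Proposition 2 (Anchoring).** *Let $J$ be an interval of length $\tau$, and let $\eta,e$ be dual vectors. Put $\eta^+=\frac1\tau\int_J\xi_s\,ds-e/\rho$, $c=\pi(\eta)$ and $c^+=\pi(\eta^+)$. Then*
$$\begin{aligned}\frac\rho\tau\int_J\langle\xi_s-\eta,z_s-\tilde z\rangle ds\ge{}&\rho[V(\eta^+,\tilde z)-V(\eta,\tilde z)]+\langle e,c^+-\tilde z\rangle\\&+\frac\rho{2\tau}\int_J\big(\|z_s-c\|^2+\|z_s-c^+\|^2\big)ds.\end{aligned}$$

*Proof.* By (2), the integrand on the left is $V(\eta,z_s)+V(\xi_s,\tilde z)-V(\eta,\tilde z)$. Applying (2) again,
$$V(\xi_s,\tilde z)=V(\xi_s,c^+)+V(\eta^+,\tilde z)+\langle\xi_s-\eta^+,c^+-\tilde z\rangle.$$
The mean of $\xi_s-\eta^+$ is $e/\rho$. Finally, $V(\eta,z_s)\ge\frac12\|z_s-c\|^2$ and $V(\xi_s,c^+)\ge\frac12\|z_s-c^+\|^2$. ∎

**The routine $\mathrm{Clock}(J,M,f,\eta_0)$.** Split $J$, of length $\tau$, into consecutive intervals $J_1,\dots,J_M$ of lengths $a_j=\tau(2j-1)/M^2$. Put $A_j=\tau j^2/M^2$. Let $\eta_j$ and $w_j$ be the means of $\xi_s$ and $z_s$ on $J_j$, and let $\bar w_j$ be the mean of $z_s$ on $J_1\cup\dots\cup J_j$.

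At the start of $J_j$, query $\nabla f$ at
$$p_j=\frac{A_{j-1}\bar w_{j-1}+a_j\pi(\eta_{j-1})}{A_j}.$$
During $J_j$, supply the force $C_s=\nabla f(p_j)+\frac\rho{a_j}(\xi_s-\eta_{j-1})$. The final anchor is $\eta_M$. For a given path, the points $p_j$ do not depend on $f$.

**Proposition 3 (Clock).** *Let $f$ be convex with $\Lambda$-Lipschitz gradient, and let $M^2\ge24\Lambda\tau$. Let $\underline f\le f$ be the average of the tangent planes of $f$ at the points $p_j$, with weights $a_j/\tau$. Then*
$$\int_J\langle C_s,z_s-\tilde z\rangle ds\ge\tau[f(\bar w_M)-\underline f(\tilde z)]+\rho[V(\eta_M,\tilde z)-V(\eta_0,\tilde z)].$$

*Proof.* Let $l_j$ be the tangent plane at $p_j$, and let $d_j=w_j-\pi(\eta_{j-1})$. We have $\bar w_j-p_j=a_jd_j/A_j$ and $\Lambda a_j^2/A_j\le4\Lambda\tau/M^2\le\rho$. Smoothness and convexity give
$$A_jf(\bar w_j)\le A_jl_j(\bar w_j)+\tfrac\rho2\|d_j\|^2\le A_{j-1}f(\bar w_{j-1})+a_jl_j(w_j)+\tfrac\rho2\|d_j\|^2.$$
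Proposition 2 with $e=0$ and Jensen's inequality give
$$\int_{J_j}\langle C_s,z_s-\tilde z\rangle ds\ge a_j[l_j(w_j)-l_j(\tilde z)]+\tfrac\rho2\|d_j\|^2+\rho[V(\eta_j,\tilde z)-V(\eta_{j-1},\tilde z)].$$
Combine the two inequalities and sum over $j$. ∎

**The routine $\mathrm{ZeroSum}(\eta)$.** Exchange the players if necessary so that $\kappa_x\ge\kappa_y$. Put $\alpha=\sqrt{\kappa_y/\kappa_x}$, or $\alpha=1$ if $\kappa_x=0$. Set
$$T=1+\lfloor12\kappa_{xy}\rfloor,\qquad M=1+\Big\lfloor\sqrt{48\sqrt{\kappa_x\kappa_y}/T+96\kappa_x/T^2}\Big\rfloor.$$
Block $t$ is $I_t=[(t-1)^2/T^2,t^2/T^2)$, and its length is $\tau_t$. Put $\gamma_t=(2t-1)/t^2$ and $\alpha_t=\max\{\alpha,\gamma_t\}$.

Let $\bar x_t$ be the mean of $x_s$ over the first $t$ blocks. The routine maintains an affine function $\bar q_t$ on $Y$ and two anchors, starting from $\chi_0=\sigma_0=\eta$. For $t=1,\dots,T$ it performs three steps.

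1. **Balance.** Define
$$\psi_t(x,y)=\frac{\phi((1-\alpha_t)\bar x_{t-1}+\alpha_tx,\,y)-(1-\alpha_t)\bar q_{t-1}(y)}{\alpha_t}.$$
For $v\in Z$, let $f_t^v(z)=\psi_t(x,v_y)-\psi_t(v_x,y)$. Since $\alpha_1=\gamma_1=1$, no values $\bar x_0,\bar q_0$ are needed.
2. **Play.** With $c=\pi(\chi_{t-1})$, run $\mathrm{Clock}(I_t,M,f_t^c,\sigma_{t-1})$ and call its final anchor $\sigma_t$. Supply the force $H_s=C_s+\frac\rho{\tau_t}(\xi_s-\chi_{t-1})$.
3. **Replay.** Let $w^t$ be the mean of $z_s$ on $I_t$. At the same points $p_j$, compute $e_j=\nabla f_t^{w^t}(p_j)-\nabla f_t^c(p_j)$. Let $q_t$ be the average of the tangent planes of $\psi_t(w^t_x,\cdot)$ at the points $p_{j,y}$, with weights $a_j/\tau_t$. Set
$$\chi_t=\frac1{\tau_t}\int_{I_t}\xi_s\,ds-\frac1\rho\sum_ja_je_j,\qquad\bar q_t=(1-\gamma_t)\bar q_{t-1}+\gamma_tq_t.$$

Only the slopes of $q_t$ and $\bar q_t$ affect the computation, so no function values are required.

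**Proposition 4 (Zero-sum module).** *The routine makes $O(K)$ queries. If $(\bar x,\bar y)$ is the mean of $z_s$ on $[0,1)$, then*
$$\int_0^1\langle H_s,z_s-\tilde z\rangle ds\ge\phi(\bar x,\tilde y)-\phi(\tilde x,\bar y)-2\rho V(\eta,\tilde z).$$

*Proof.* Each gradient of $f_t^v$ takes two queries, so there are $4TM$ in total. Moreover,
$$TM\le T+\sqrt{48T}\,(\kappa_x\kappa_y)^{1/4}+\sqrt{96\kappa_x}=O(K).$$

*An invariant.* We claim that
$$\psi_t\le\phi,\qquad\bar q_t\ge\phi(\bar x_t,\cdot).\tag{3}$$
The first inequality follows from convexity in $x$ and the second inequality at $t-1$. For $t=1$ it is an equality.

For the second, concavity gives $q_t\ge\psi_t(w_x^t,\cdot)$. With $x'=(1-\alpha_t)\bar x_{t-1}+\alpha_tw_x^t$, this reads
$$\phi(x',\cdot)\le\alpha_tq_t+(1-\alpha_t)\bar q_{t-1}.$$
Also $\bar x_t=(1-\gamma_t/\alpha_t)\bar x_{t-1}+(\gamma_t/\alpha_t)x'$. Convexity and induction now give $\phi(\bar x_t,\cdot)\le(1-\gamma_t)\bar q_{t-1}+\gamma_tq_t$, which proves (3).

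*Constants on a block.* Each $f_t^v$ is convex, with smoothness constant
$$\Lambda_t=\max\{\alpha_t\kappa_x,\kappa_y/\alpha_t\}\le\sqrt{\kappa_x\kappa_y}+\gamma_t\kappa_x.$$
Since $\tau_t\le2/T$ and $\gamma_t\tau_t\le4/T^2$, we have $24\Lambda_t\tau_t\le M^2$ and $\kappa_{xy}\le\rho/\tau_t$. The cross constant of $\psi_t$ is still $L_{xy}$, so $\|e_j\|_*\le\kappa_{xy}\|w^t-c\|$.

*The block inequality.* On $J_j$, the clock's force equals the force it would supply for $f_t^{w^t}$ along the same path, minus $e_j$. Apply Proposition 3 to $f_t^{w^t}$. This function vanishes at $w^t$, and its averaged tangent plane at $\tilde z$ is at most $\psi_t(\tilde x,w_y^t)-q_t(\tilde y)$.

Apply Proposition 2 to the anchor $\chi_{t-1}$, with $e=\sum_ja_je_j$ and $c^+=\pi(\chi_t)$. Write $U_t=V(\sigma_t,\tilde z)+V(\chi_t,\tilde z)$. Adding the two bounds and using (3),
$$\int_{I_t}\langle H_s,z_s-\tilde z\rangle ds\ge\tau_t[q_t(\tilde y)-\phi(\tilde x,w_y^t)]+\rho(U_t-U_{t-1})+\mathcal E_t,$$
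where
$$\mathcal E_t=\frac\rho{2\tau_t}\int_{I_t}\big(\|z_s-c\|^2+\|z_s-c^+\|^2\big)ds-\sum_j\int_{J_j}\langle e_j,z_s-c^+\rangle ds.$$
The last sum is at most $\frac{\kappa_{xy}}2\int_{I_t}(\|w^t-c\|^2+\|z_s-c^+\|^2)ds$. Jensen's inequality and $\kappa_{xy}\le\rho/\tau_t$ therefore give $\mathcal E_t\ge0$.

Now sum over $t$. By (3), $\sum_t\tau_tq_t=\bar q_T\ge\phi(\bar x,\cdot)$. By concavity, $\sum_t\tau_t\phi(\tilde x,w_y^t)\le\phi(\tilde x,\bar y)$. Finally, $U_T\ge0$ and $U_0=2V(\eta,\tilde z)$. ∎

---

**Algorithm 1** Two-Clock Sliding

**Require:** number of epochs $E\ge1$. Set $\eta^0=0$ and $M_g=1+\lfloor\sqrt{24\kappa_g}\rfloor$.

For $k=1,\dots,E$:

1. Run $\mathrm{Clock}([0,1),M_g,g,\eta^{k-1})$, with force $G_s$, alongside $\mathrm{ZeroSum}(\eta^{k-1})$, with force $H_s$. Define their common path by
$$\xi_s+G_s+H_s=0.\tag{4}$$
2. Let $\eta^k$ and $\bar z^k$ be the means of $\xi_s$ and $z_s$ on $[0,1)$.

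**Return** $\hat z=\sum_k2^k\bar z^k\big/\sum_k2^k$.

---

Between consecutive grid points, each force is a known vector plus a positive multiple of $\xi_s$. Thus (4) has an explicit solution that is constant on that interval. The algorithm is finite and evaluates $\pi$ only $O(N_g+N_h)$ times.

**Theorem 1 (Main result: convex coupling).** *In Setting A, Algorithm 1 makes*
$$N_g=O\big((1+\sqrt{\kappa_g})E\big),\qquad N_h=O(KE)$$
*queries, where $\kappa_g\le\delta/m$. Its output satisfies*
$$Q(\hat z,\tilde z)\le2^{-E}\big(\omega(\tilde z)-\min_Z\omega\big)\quad\text{for all }\tilde z\in Z.\tag{5}$$
*Hence $\frac12\|\hat z-z^*\|^2\le\Delta(\hat z)\le2^{-E}\Theta$.*

*In particular, on the class of [LSC26] it reaches $\|\hat z-z^*\|_2^2\le\varepsilon$ with*
$$N_g=O\Big(\Big(1+\sqrt{\frac\delta m}\Big)\mathcal L\Big),\qquad N_h=O\Big(\frac L{\sqrt{\mu\nu}}\,\mathcal L\Big),\qquad\mathcal L=\log\Big(2+\frac{\max\{\mu,\nu\}D^2}{m\varepsilon}\Big).$$

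*Proof.* Pair (4) with $z_s-\tilde z$ and integrate over the epoch. By (1) and Jensen's inequality, the first term is at least $\omega(\bar z^k)-\omega(\tilde z)+V(\eta^k,\tilde z)$. By Proposition 3, the second is at least $g(\bar z^k)-g(\tilde z)-\rho V(\eta^{k-1},\tilde z)$. Proposition 4 bounds the third. Since $3\rho=\frac12$,
$$Q(\bar z^k,\tilde z)+V(\eta^k,\tilde z)\le\tfrac12V(\eta^{k-1},\tilde z).$$
Multiply by $2^k$ and sum over $k$. Convexity of $Q(\cdot,\tilde z)$ and the identity $V(0,\tilde z)=\omega(\tilde z)-\min_Z\omega$ give (5). Proposition 1 gives the distance bound. In the Euclidean case, use $\Theta\le\frac12\max\{\mu,\nu\}D^2$ and $\|z\|^2\ge m\|z\|_2^2$. ∎

### 4.2 Weakly convex coupling

**Technical insights.** Without convexity of $g$, the function $Q(\cdot,\tilde z)$ need not be convex. We therefore place Algorithm 1 inside a hybrid proximal extragradient loop [SS99]. To avoid a second logarithm, we use recursive regularization [All18, CL24] and freeze each oracle once the regularization exceeds its Lipschitz constant. Relative-accuracy inner solves with frozen oracles also appear in [PDD+27].

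Change variables to $(\sqrt\mu x,\sqrt\nu y)$, so that $\|\cdot\|$ is the Euclidean norm. In these variables:

- $\mathcal F$ is 1-strongly monotone, and $g$ is $\beta/m$-weakly convex.
- $\nabla g$ and $\mathcal H$ have Lipschitz constants $\delta/m$ and $L/m$.
- $h$ has block constants $L/\mu$, $L/\nu$ and $L/\sqrt{\mu\nu}$.

Put $\lambda_j=2^{j+1}(1+\beta/m)$, and let $\mathcal N_Z$ denote the normal cone.

**Proposition 5.** *Given $c\in Z$, one can compute $w\in Z$ and $v\in\mathcal F(w)+\mathcal N_Z(w)$ such that*
$$\|v+\lambda_0(w-c)\|\le\tfrac14\lambda_0\|w-c\|.$$
*This takes $O\big(1+\sqrt{\delta/(m\lambda_0)}\big)$ coupling queries and $O\big(1+\sqrt{L/(m\lambda_0)}+L/(\lambda_0\sqrt{\mu\nu})\big)$ zero-sum queries.*

*Proof.* Let $S_g\le S_h$ be the least positive integers with $\lambda_{S_g}\ge\delta/m$ and $\lambda_{S_h}\ge L/m$. Set $w_0=c$. Given $w_0,\dots,w_j$, define
$$\mathcal A_j(z)=\nabla g(z)+\mathcal H(z)+\lambda_0(z-w_0)+\sum_{i=1}^j\lambda_{i-1}(z-w_i),$$
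with two modifications. For $j\ge S_g$, replace $\nabla g(z)$ by $\nabla g(w_{S_g})$. For $j=S_h$, also replace $\mathcal H(z)$ by $\mathcal H(w_{S_h})$.

The regularization coefficients sum to $\lambda_j$, and both $\mathcal F$ and $\mathcal H$ are monotone. Hence $\mathcal A_j$ is $\lambda_j$-strongly monotone. Let $z_j$ solve its variational inequality on $Z$, and put $r_j=\|w_j-z_j\|$.

*Computation.* For $j<S_h$, the operator $\mathcal A_j$ belongs to a game in Setting A. Take $\phi=h$ and $\omega=\frac{\lambda_j}4\|\cdot-w_j\|^2$. The coupling is $g+\frac{\lambda_j}4\|\cdot\|^2$ plus a linear function, with $g$ omitted once frozen. It is convex because $\lambda_j/2\ge\beta/m$.

By (5) and Proposition 1, 18 epochs produce $w_{j+1}\in Z$ with $\|w_{j+1}-z_j\|\le r_j/400$. This stage has the costs in the statement with $\lambda_j$ in place of $\lambda_0$, and makes no coupling queries for $j\ge S_g$. The terms involving $\lambda_j$ sum geometrically. The constant terms contribute $S_g=O(1+\sqrt{\delta/(m\lambda_0)})$ and $S_h=O(1+\sqrt{L/(m\lambda_0)})$, respectively.

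The last solution $w=z_{S_h}$ is a single projection. Set $v=\mathcal F(w)-\mathcal A_{S_h}(w)$, which lies in $\mathcal F(w)+\mathcal N_Z(w)$. Freezing and forming $v$ take two more queries of each kind.

*Accuracy.* By the choice of $S_g$ and $S_h$,
$$\|\mathcal A_{j+1}(z_j)-\mathcal A_j(z_j)\|\le3\lambda_{j+1}\|z_j-w_{j+1}\|.$$
Strong monotonicity and the two variational inequalities give $\|z_{j+1}-z_j\|\le3r_j/400$. Therefore $r_{j+1}\le r_j/100$. Summing the increments gives $\|w-z_i\|\le r_i/100$, so $\|w-w_i\|\le2r_i$ and $\|w-c\|\ge r_0/2$. Finally,
$$v+\lambda_0(w-c)=[\nabla g(w)-\nabla g(w_{S_g})]+[\mathcal H(w)-\mathcal H(w_{S_h})]-\sum_{i=1}^{S_h}\lambda_{i-1}(w-w_i).$$
Its norm is at most $6\sum_{i=1}^{S_h}\lambda_ir_i\le\frac6{49}\lambda_0r_0\le\frac14\lambda_0\|w-c\|$. ∎

**Theorem 2 (Weakly convex coupling).** *In Setting B, a deterministic algorithm reaches $\|\hat z-z^*\|_2^2\le\varepsilon$, in the original variables, with*
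$$N_g=O\Big(\Big(1+\frac{\sqrt{\delta(m+\beta)}}m\Big)\mathcal L\Big),\qquad N_h=O\Big(\Big(\frac L{\sqrt{\mu\nu}}+\frac{\sqrt{L\beta}}m\Big)\mathcal L\Big).$$

*Proof.* Apply Proposition 5, and let $c^+$ be the projection of $c-v/\lambda_0$ onto $Z$. Strong monotonicity gives $\langle v,w-z^*\rangle\ge\|w-z^*\|^2$. Using $\lambda_0\ge2$,
$$\begin{aligned}\|c^+-z^*\|^2&\le\|c-z^*\|^2-\tfrac2{\lambda_0}\langle v,w-z^*\rangle+\|c-v/\lambda_0-w\|^2-\|c-w\|^2\\&\le\|c-z^*\|^2-\tfrac2{\lambda_0}\|w-z^*\|^2-\tfrac{15}{16}\|c-w\|^2\\&\le\big(1-\tfrac1{2\lambda_0}\big)\|c-z^*\|^2.\end{aligned}$$
Thus $O(\lambda_0\mathcal L)$ repetitions suffice. Multiply by the costs in Proposition 5, and use $\beta\le\delta\le L$ and $\sqrt{L/m}\le L/\sqrt{\mu\nu}$. ∎

### 4.3 Lower bound for coupling queries

**Technical insights.** We hide a chain of directions by a resisting oracle [NY83]. A nonlinear zero-sum link acts bilinearly at the equilibrium, but reveals nothing while its far end is zero. Discovering that end takes about $\sqrt{\delta/\beta}$ coupling queries, and the equilibrium extends over about $\beta/m$ links.

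The hard instance of [PDD+27] also links distant coordinates without revealing them. Here the zero-sum oracle must reveal no new direction at all, and the game must stay monotone although $g$ is nonconvex.

Let $\zeta_i=\langle v_i,z\rangle$ for finitely many orthonormal vectors $v_i$, each in the space of a prescribed player. Our games have the form
$$g=\hat g(\zeta)-\tfrac\lambda2\|z\|_2^2,\qquad h=\hat h(\zeta)+\tfrac{\mu+\lambda}2\|x\|_2^2-\tfrac{\nu+\lambda}2\|y\|_2^2.\tag{6}$$
The shift $\lambda$ cancels in $\mathcal F$. Call $(\hat g,\hat h)$ a *chain* if, whenever $\zeta_i=0$ for all $i>r$,
$$\partial_i\hat h(\zeta)=0\ \ (i>r),\qquad\partial_i\hat g(\zeta)=0\ \ (i>r+1).$$

Consider deterministic algorithms making at most $k$ queries to $g$ and at most $N$ queries to $h$, with both budgets independent of the dimension. A query may be made anywhere in the ambient space and returns a value and a gradient.

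**Proposition 6.** *For every chain and every such algorithm, in sufficiently high dimension the $v_i$ can be chosen so that the output is orthogonal to all $v_i$ with $i>k$.*

*Proof.* At the $r$-th coupling query, choose $v_r$ orthogonal to the earlier $v_i$ and to all query points so far, including the current one. After termination, choose the remaining vectors orthogonal to all queries and to the output.

A query made when $r$ vectors are fixed has $\zeta_i=0$ for $i>r$ in the final game. By the chain property, its answer involves only $v_1,\dots,v_r$, and also $v_{r+1}$ if it is a coupling query. Every answer can therefore be given consistently with the final game. ∎

**Theorem 3 (Lower bound).** *Fix parameters of Setting B with $\delta>0$, and suppose that $\beta=0$ or $\mu=\nu$. For every $R>0$, all $k,N$, and every algorithm as above, there is a game in Setting B on two Euclidean balls of radius $R$ such that*
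$$\|\hat z-z^*\|_2^2\ge\frac{R^2}8\exp\Big(-\frac{2500\,km}{\sqrt{\delta(m+\beta)}}\Big).$$
*In this game, $h$ is $\mu$-strongly convex–$\nu$-strongly concave.*

*Proof.* The balls are centered at the origin. In both cases below we construct a zero $z^*$ of $\mathcal F$ that is proportional to a constant $a_0>0$, and choose $a_0$ so that $\|z^*\|_2=R$. Then $z^*$ is feasible and is the equilibrium.

**Case 1: $\beta<600m$.** We use Nesterov's chain [Nes04]. Give coordinates $a_1,\dots,a_n$ to a player with modulus $m$. Let $\theta\in(0,1)$ solve $\delta(1-\theta)^2=4m\theta$. Take $\lambda=0$, $\hat h=0$ and
$$\hat g=\frac\delta8\Big[\sum_{j=1}^n(a_j-a_{j-1})^2+(1-\theta)a_n^2\Big].$$
This is a chain, $g$ is convex and $\delta$-smooth, and $\mathcal F$ vanishes at $a_j=a_0\theta^j$. For large $n$, Proposition 6 gives squared error at least $\frac12\theta^{2k}R^2$. The claim follows from
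$$\ln(1/\theta)\le\theta^{-1/2}-\theta^{1/2}=2\sqrt{m/\delta}\le50m/\sqrt{\delta(m+\beta)}.$$

**Case 2: $\beta\ge600m$, so $\mu=\nu=m$.** Put
$$B=\beta/150\ge4m,\qquad\ell=\lfloor\sqrt{\delta/\beta}\rfloor,\qquad\lambda=3B,$$
$$P(p,c)=\tfrac14\big[(p-2c)_+^2+(c-2p)_+^2\big].$$
Subscripts on $P$ denote partial derivatives. We have $P_c(p,0)=-p$ for every real $p$, and $\nabla P(0,0)=0$. Also, $P$ vanishes on the open cone $0<p/2<c<2p$.

The coordinates come in $n$ consecutive groups. Group $j$ consists of $b_{j,1},\dots,b_{j,\ell-1},a_j$, in that order. Player 2 owns the $a_j$ with even $j$, and Player 1 owns all other coordinates. Abbreviate $b_{j,0}=a_{j-1}/\sqrt\ell$ and $b_{j,\ell}=a_j/\sqrt\ell$. Define
$$\hat g=B\sum_{j=1}^n\Big[8\ell^2\sum_{i=1}^\ell(b_{j,i}-b_{j,i-1})^2-4(a_{j-1}-a_j)^2+8P(a_{j-1},a_j)\Big]+\frac{e_0}2a_n^2,$$
$$\hat h=B\sum_{j=1}^n(-1)^j\big[a_{j-1}a_j+P(a_{j-1},a_j)\big].$$
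The constant $e_0\in[0,6B]$ is fixed in Step 3.

*Step 1: the chain property.* Both $pc+P(p,c)$ and $-4(p-c)^2+8P(p,c)$ have zero $c$-derivative when $c=0$, and zero gradient at the origin. These terms therefore have zero derivative in every coordinate of a vanishing tail. The remaining terms belong to $\hat g$ and join only consecutive coordinates.

*Step 2: membership in Setting B.* All gradients are continuous and piecewise affine, so it suffices to bound their Jacobians on each full-dimensional piece.

Consider a direction with components $s,t$ at $a_{j-1},a_j$, where $s=0$ if $j=1$. Let $\iota_1,\iota_2\in\{0,1\}$ indicate which terms of $P(a_{j-1},a_j)$ are active. By Cauchy–Schwarz, the sum over $i$ contributes at least $16B(s-t)^2$ to the Hessian form of $\hat g$. So the $j$-th summand of $\hat g$ contributes at least
$$B\big[8(s-t)^2+4\iota_1(s-2t)^2+4\iota_2(t-2s)^2\big].\tag{7}$$
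Thus $\hat g$ is convex. Since $\lambda\le\beta$, the function $g$ is $\beta$-weakly convex.

Consecutive $a_j$ belong to different players. The $j$-th summand of $\hat h$ therefore contributes
$$B[P_{pp}s^2-P_{cc}t^2]\ge-B(2\iota_1+\iota_2/2)t^2\tag{8}$$
to the quadratic form of the Jacobian of $\mathcal H$. Since $\lambda\ge5B/2$, the function $h$ is $m$-strongly convex–$m$-strongly concave.

Cauchy–Schwarz also gives
$$t^2\le2[(s-t)^2+(s-2t)^2],\qquad t^2\le5[(s-t)^2+(t-2s)^2].$$
Hence (7) and (8) have a nonnegative sum, and $\mathcal F$ is $m$-strongly monotone.

For smoothness, the Hessian form of $P$ is at most $5(s^2+t^2)$, and each $a_j$ occurs in at most two summands. Consequently,
$$-3B\,I\preceq\nabla^2g\preceq(64\ell^2+80+6)B\,I\preceq\delta I,\qquad\|\nabla^2h\|_2\le12B+m+3B\le L.$$

*Step 3: the equilibrium.* We seek a zero of $\mathcal F$ with $a_j=a_0\theta^j$ and $\frac12<\theta<1$. Near such a point, all terms involving $P$ vanish. With $(p,c)=(a_{j-1},a_j)$, the equations for $b_{j,1},\dots,b_{j,\ell-1}$ say that these coordinates minimize
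$$8B\ell^2\sum_{i=1}^\ell(b_{j,i}-b_{j,i-1})^2+\frac m2\sum_{i=1}^{\ell-1}b_{j,i}^2.$$
The minimizer is linear in $(p,c)$. The minimum is a quadratic form, invariant under exchanging $p$ and $c$. Write it as
$$8B(p-c)^2+\tfrac{e_1}2(p^2+c^2)+e_2pc.$$
The last two terms sum to at least zero by Cauchy–Schwarz. Testing with linear interpolation shows that they sum to at most $\frac m4(p^2+c^2)$. Thus $|e_2|\le e_1\le m/2$.

After eliminating the $b_{j,i}$, the equation for $a_j$ with $j<n$ is
$$(m+2e_1)a_j+e_2(a_{j-1}+a_{j+1})+8B(2a_j-a_{j-1}-a_{j+1})+B(a_{j+1}-a_{j-1})=0.$$
It holds if $\Pi(\theta)=0$, where
$$\Pi(\theta)=m+2e_1+e_2(\theta+\theta^{-1})-8B\frac{(1-\theta)^2}\theta-B(\theta^{-1}-\theta).$$
We have $\Pi(1)\ge m>0$. At $\theta_0=1-2m/B\ge\frac12$, the inequality $\theta_0^{-1}-\theta_0\ge2(1-\theta_0)$ gives $\Pi(\theta_0)\le2m+\frac54m-4m<0$. Choose a root $\theta\in(\theta_0,1)$ and set
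$$e_0=8B(1-\theta)+e_1+e_2\theta+B\theta\in[0,6B].$$
The term $e_0a_n$ replaces the contribution of the missing summand $n+1$, so the equation for $a_n$ holds too.

*Step 4: the undiscovered tail.* Group $j$ of $z^*$ equals $\theta^{j-1}$ times group 1. Put $J=\lceil k/\ell\rceil$, and take $n$ with $\theta^{2(n-J)}\le\frac12$. By Proposition 6, the output vanishes on all groups after $J$. Therefore
$$\frac{\|\hat z-z^*\|_2^2}{R^2}\ge\frac{\theta^{2J}-\theta^{2n}}{1-\theta^{2n}}\ge\tfrac12\theta^{2J}\ge\tfrac18\theta^{2k/\ell}.$$
Finally, $\theta\ge e^{-4m/B}$ and $B\ell\ge\sqrt{\delta\beta}/300$. The right side is thus at least $\frac18\exp(-2400km/\sqrt{\delta\beta})$. Since $\beta\ge600m$, the claim follows. ∎

**Acceleration conditioning.** Suppose $\delta\ge m$ and $\varepsilon\le mR^2/(16\max\{\mu,\nu\})$. If $\beta=0$ or $\mu=\nu$, Theorems 2 and 3 show that the deterministic, dimension-free coupling complexity on balls of radius $R$ is, up to absolute constants,
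$$\frac{\sqrt{\delta(m+\beta)}}m\,\log\frac{R^2}\varepsilon.$$
For equal moduli, the rate $\sqrt{\delta/m}$ is therefore attainable exactly when $\beta=O(m)$, and the rate becomes $\delta/m$ at $\beta=\delta$. For convex couplings, Theorem 1 attains the zero-sum rate for every $\delta\le L$, without the condition $\delta+m\ll\mu+\nu$ of [LSC26].

We do not claim optimality of Theorem 2 when $\beta>0$ and $\mu\ne\nu$. Theorem 3 does not cover randomized algorithms or particular non-Euclidean norms.

## References

[All18] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.

[CL24] L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR, 2024.

[KBB+22] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.

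[KG22] D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. NeurIPS, 2022.

[Lan16] G. Lan. Gradient sliding for composite optimization. Mathematical Programming, 2016.

[LO21] G. Lan and Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996.

[LSC26] R. Luo, S. Stich and K. Chatterjee. Monotone near-zero-sum games: a generalization of convex-concave minimax. ICLR, 2026.

[Nem04] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization, 2004.

[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. 2004.

[NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. 1983.

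[PDD+27] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin and A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

[Ros65] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica, 1965.

[SS99] M. Solodov and B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Analysis, 1999.

[Tse95] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. Journal of Computational and Applied Mathematics, 1995.

[WL20] Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. NeurIPS, 2020.

[ZHZ22] J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. Mathematical Programming, 2022.
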